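# How Much Likelihood Envy-Freeness Survives Ordinal Efficiency?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the assignment problem with uncertain priorities, the priority over agents is a distribution over rankings. Likelihood envy-freeness (LEF) asks that an agent who outranks another with probability $p$ prefer her own item to the other's with probability at least $p$. Shen, Wang, Zhu, Fain and Munagala showed by example that LEF is incompatible with ordinal efficiency (OE). We ask how much of LEF can be kept under OE, and which priorities cause the conflict.

For nondecreasing $\varphi$, we show that the weaker guarantee $\varphi(p)$ is compatible with OE in every instance if and only if $\varphi(p)+\varphi(1)\le 1$ for all $p<1$. In particular, the best multiplicative and additive approximations of LEF are both exactly $1/2$. They are attained by eating in snake order, which also gives OE and exact LEF under the uniform priority.

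We then consider a fixed number of large, equally sized groups of identical agents. The worst-case additive loss in LEF converges to the distance between the pairwise priority probabilities and the set of such probabilities generated by *independent* scores. For large enough groups, OE and exact LEF are compatible at every profile if the priority lies in the interior of this set, and incompatible at some profile if it lies outside the set.

## 1 Introduction

Suppose an admissions office must assign seats to applicants and is unsure how the applicants should be ranked. Shen et al. [1] model its belief as a distribution over rankings and propose likelihood envy-freeness as a standard of fairness. If the office is 90% sure that Ann outranks Bob, then with probability at least 90% Ann should prefer her seat to Bob's. Drawing a ranking and running serial dictatorship meets this standard. However, it may leave applicants who would all gain by exchanging probability shares of seats.

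Shen et al. give a four-agent instance in which no lottery satisfies both LEF and ordinal efficiency. They also show that OE is compatible with 1-LEF, which protects Ann only when the office is *certain* that she outranks Bob. An office that insists on efficiency is left with two questions. What can it promise Ann when it is 90% sure, or 99.9% sure? And for which beliefs can it keep the full promise?

The answers have a common source. On suitable preference profiles, ordinal efficiency forces a lottery to treat large groups as if their priorities had been drawn independently, however correlated the true priorities are.

### 1.1 Contributions

**The exact tradeoff.** Say that a lottery satisfies $\varphi$-LEF if an agent who outranks another with probability $p$ prefers her own item with probability at least $\varphi(p)$. For nondecreasing $\varphi:[0,1]\to[0,1]$, we prove that every instance has an OE and $\varphi$-LEF lottery if and only if
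$$\varphi(p)+\varphi(1)\le 1\qquad\text{for all }p<1. \tag{1}$$
Thus no OE rule can guarantee Ann more than a coin flip at any confidence level below 1. A rule that keeps 1-LEF can guarantee her nothing at those levels.

All guarantees satisfying (1) are met by one algorithm, *Snake Eating*. A variant gives OE and exact LEF whenever the priority consists of tiers with uniform tie-breaking. This includes the uniform priority.

**The compatible priorities.** Consider $K$ groups of $N$ identical agents, where a member of group $v$ outranks a member of group $w$ with probability $q_{vw}$. Let $\mathcal D_K$ be the set of such matrices that arise from independent scores. We prove that the worst-case additive loss in LEF under OE equals
$$\operatorname{dist}_\infty(q,\mathcal D_K)\pm O(K^2N^{-1/3}).$$
If $q$ is in the interior of $\mathcal D_K$, the loss is exactly zero for all large $N$. This decides exact compatibility in large markets for every $q$ off the boundary of $\mathcal D_K$, which has measure zero. Large groups are needed: independent scores can be incompatible with OE when $N=1$.

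| Priority | Market | What is compatible with OE at every profile |
|---|---|---|
| Arbitrary | Any | $\varphi$-LEF, exactly when (1) holds |
| Tiers, uniform tie-breaking | Any | Exact LEF |
| $q$ in the interior of $\mathcal D_K$ | Large groups | Exact LEF |
| Any $q$ | Groups of size $N\to\infty$ | LEF up to $\operatorname{dist}_\infty(q,\mathcal D_K)+o(1)$, and no better |

*Table 1: Summary of results.*

Our algorithms do not, in general, satisfy the other main fairness notion of [1], stochastic envy-freeness (SEF). Our impossibility results do not assume it.

### 1.2 Related Work

**Random assignment.** Ordinal efficiency, eating algorithms and the probabilistic serial rule (PS) are due to Bogomolnaia and Moulin [2]. Under the uniform priority, LEF says that every envy probability is at most $1/2$. This is the *decomposition envy-freeness* of Kawase et al. [3]. They show that PS can be implemented in this way for at most four agents or at most two distinct preferences, and they obtain the bound $(n-2)/(n-1)$ for $n\geq 3$ agents in general. Li, He and Li [4] settle PS for five agents, among other cases. We obtain OE together with the bound $1/2$ for every $n$. We give up the ex-ante envy-freeness of PS, so this does not answer their question about PS itself.

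The snake order is familiar from drafts [5], and our rounding step is the standard flow argument [6]. Che and Kojima [7] and Manea [8] study the efficiency of random serial dictatorship in large markets under the uniform priority. Nguyen, Teytelboym and Vardi [9] characterize OE through markets with random incomes. That characterization concerns each agent's own allocation, whereas LEF concerns the joint outcomes of two agents.

**Priorities compatible with efficiency.** Ergin [10] characterized the deterministic, item-specific priorities under which stability and Pareto efficiency are compatible. Han [11] studies ex-ante fairness under weak priorities. Our second result is an analogue of Ergin's for uncertain priorities, with independence in the role of acyclicity.

**Independent scores.** The set $\mathcal D_K$ appears in the study of independent random utilities [12] and nontransitive dice. Trybuła [13] and Usiskin [14] showed that independent variables can beat one another around a cycle with probability approaching $3/4$, but no more. To bring this threshold down to $1/2$ we use grids in place of cycles. The first step of that argument is known. It is a form of the lexicographic Ramsey theorem of Fishburn and Graham [15], and we prove it by the ultrafilter argument for the theorems of Arrow and Wilson [16, 17].

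## 2 Preliminaries

There are $n$ unit-demand agents and $m\ge n$ items. Agent $i$ has a strict preference $\succ_i$ over the items. A *random priority* $\Sigma$ is a distribution over rankings $\sigma$ of the agents. Its *comparison matrix* is
$$q_{ij}=\Pr_{\sigma\sim\Sigma}[\sigma(i)<\sigma(j)]\qquad(i\ne j).$$
An *instance* consists of a preference profile and a random priority.

A *lottery* $\mathcal L$ is a distribution over injections $f$ from agents to items. It induces a *random assignment* $P=(p_{ia})$, whose rows sum to 1 and whose columns sum to at most 1. Every such matrix is induced by some lottery. We write
$$\nu_{ij}=\Pr_{f\sim\mathcal L}[f(i)\succ_i f(j)]$$
for the probability that $i$ does not envy $j$.

For $K\ge2$, we identify matrices $d$ on $[K]$ satisfying $d_{vw}+d_{wv}=1$ with points of $\mathbb R^{C}$, where $C=\binom K2$. Distances are in the maximum norm, and interiors and volumes are taken in $\mathbb R^C$.

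## 3 Desiderata

### 3.1 Efficiency

**Definition 1 (OE [2]).** A random assignment $Q\neq P$ *dominates* $P$ if, for every agent $i$ and every $k$, agent $i$ is at least as likely to get one of her $k$ best items under $Q$ as under $P$. A random assignment is *ordinally efficient* if nothing dominates it. A lottery is OE if the assignment it induces is OE.

### 3.2 Fairness

**Definition 2 ($\varphi$-LEF).** Let $\varphi:[0,1]\to[0,1]$ be nondecreasing. A lottery satisfies *$\varphi$-LEF* if $\nu_{ij}\ge\varphi(q_{ij})$ for all $i\ne j$.

The choice $\varphi(p)=p$ is LEF. The choice $\varphi(1)=1$, with $\varphi(p)=0$ for $p<1$, is 1-LEF. The multiplicative and additive approximations of LEF are $\varphi(p)=\alpha p$ and $\varphi(p)=\max(p-\delta,0)$.

### 3.3 Groups and Independent Scores

Consider $K$ groups of $N$ agents each. A profile is *replicated* if the members of each group have the same preference. The items are not replicated, and their number may be any $m\ge KN$.

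Let $q$ be the comparison matrix of a random priority on the groups. A random priority on the $KN$ agents is an *$N$-replica of $q$* if two conditions hold:

- a member of group $v$ outranks a member of another group $w$ with probability $q_{vw}$;
- two members of one group outrank each other with probability $1/2$.

A replica always exists: rank the groups at random, and then order each group uniformly. All $N$-replicas of $q$ impose the same LEF constraints.

**Definition 3.** The *loss* $\Delta_N(q)$ is the infimum of all $\delta\geq0$ such that, under an $N$-replica of $q$, every replicated profile has an OE lottery with $\nu_{ij}\ge q_{ij}-\delta$ for all $i\ne j$.

**Definition 4.** $\mathcal D_K$ is the set of matrices $d_{vw}=\Pr[X_v<X_w]$, where $X_1,\dots,X_K$ are independent real random variables that are almost surely distinct.

We call $X_v$ a *score*, with lower scores meaning higher priority. A family of *$r$-faced dice* is a family of independent scores, each uniform on $r$ values, in which all $Kr$ values are distinct.

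**Lemma 1.** *The set $\mathcal D_K$ is compact, and each $d\in\mathcal D_K$ is realized by scores with finite, disjoint supports. For every $r\geq 1$, each $d\in\mathcal D_K$ is within $1/r$ of the matrix of some $r$-faced dice.*

*Proof.* Fix $v$, and let $A$ be the set of atoms of the other scores. Ties have probability zero, so $\Pr[X_v\in A]=0$. The vector $(d_{vw})_{w\ne v}$ is the mean of $g(X_v)$, where $g(x)=(\Pr[x<X_w])_{w\neq v}\in\mathbb R^{K-1}$. It therefore lies in the convex hull of $g(\mathbb R\setminus A)$. By Carathéodory's theorem, we may replace $X_v$ by a variable with at most $K$ values, none in $A$, without changing $d$. Do this for each $v$ in turn.

The resulting supports can be interleaved in finitely many ways. For each way, $d$ is a continuous function of the probabilities, which range over a product of simplices. Hence $\mathcal D_K$ is compact.

Now replace each $X_v$ by the uniform distribution on its quantiles at levels $(s-\frac12)/r$ for $s\in[r]$, counted with multiplicity. This changes its distribution function $F_v$ by at most $1/(2r)$ at every point. Since $d_{vw}=\mathbb E F_v(X_w)=1-\mathbb E F_w(X_v)$, the two replacements change $d_{vw}$ by at most $1/r$ in total. A small perturbation separates repeated values within a die. ∎

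## 4 Impossibility Results

We first construct a profile on which OE makes it almost deterministic which items each group receives. The only substantial randomness left is in how each group divides its own items. For the average comparison between two groups, this has the same effect as independent scores.

**Lemma 2.** *For all $K\ge2$ and $N\geq1$ there is a replicated profile with $KN$ items such that, for every OE lottery, some $d\in\mathcal D_K$ satisfies*
$$\frac1{N^2}\sum_{i\in v,\ j\in w}\nu_{ij}\ \le\ d_{vw}+9K^2N^{-1/3}\qquad\text{for all groups }v\ne w.$$

*Proof.* Let $B=\lfloor N^{1/3}\rfloor$. Number the items and cut them into consecutive *layers* of $KB^2$ items, the last possibly smaller. There are $\lceil N/B^2\rceil\le 2N/B^2$ layers. Label the items of each layer with distinct points $(y,z)\in[B]\times[KB]$.

Every group prefers earlier layers to later ones. Within a layer, group $v\in[K]$ prefers larger values of
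$$z-\left(v-\tfrac12\right)y,$$
with ties broken arbitrarily.

Fix an OE lottery with assignment $P$. Call an item *shared* if two different groups receive it with positive probability. For $c\in[K-1]$, call it *$c$-shared* if some group $v\le c$ and some group $w>c$ both do. Every shared item is $c$-shared for some $c$.

Consider a line $z-cy=\text{const}$ inside one layer. Along this line, groups $v\le c$ strictly prefer larger $y$, and groups $w>c$ strictly prefer smaller $y$. Suppose the line contains two $c$-shared items $a$ and $b$, where $a$ has the smaller $y$. Then some agent $i$ in a group $v\le c$ has $p_{ia}>0$ and prefers $b$. Some agent $j$ in a group $w>c$ has $p_{jb}>0$ and prefers $a$. Exchanging a small amount of $a$ for $b$ between them gives an assignment that dominates $P$, a contradiction.

So each such line contains at most one $c$-shared item. For each $c$, a layer meets at most $2KB$ of these lines. The total number $Z$ of shared items therefore satisfies
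$$Z\le K\cdot 2KB\cdot \frac{2N}{B^2}=\frac{4K^2N}{B}.$$

Fix one matching $g$ in the support of the lottery, and let $G_v$ be the set of items it gives to group $v$. Let $X_v$ be the number of a uniformly random item of $G_v$, drawn independently across groups. Let $d\in\mathcal D_K$ be the resulting matrix.

Take any $f$ in the support, with corresponding sets $F_v$. Both $f$ and $g$ assign all the items, so every item of $F_v\setminus G_v$ is shared. The pairs $(i,j)\in v\times w$ with $f(i)\succ_i f(j)$ correspond to the pairs $(a,b)\in F_v\times F_w$ in which group $v$ prefers $a$. Each such pair is of one of three kinds.

1. Either $a\notin G_v$ or $b\notin G_w$. The sets $F_v\setminus G_v$ and $F_w\setminus G_w$ are disjoint sets of shared items, so there are at most $NZ$ such pairs.
2. The items $a$ and $b$ lie in the same layer. There are at most $NKB^2$ such pairs.
3. We have $(a,b)\in G_v\times G_w$, and $a$ lies in an earlier layer than $b$. There are at most $N^2d_{vw}$ such pairs.

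Divide by $N^2$ and average over $f$. Since $N^{1/3}/2\le B\le N^{1/3}$, the excess over $d_{vw}$ is at most
$$\frac{4K^2}{B}+\frac{KB^2}{N}\le 9K^2N^{-1/3}.\qquad∎$$

**Theorem 1.** *For every comparison matrix $q$ on $K\geq2$ groups and every $N$,*
$$\Delta_N(q)\ge\operatorname{dist}_\infty(q,\mathcal D_K)-9K^2N^{-1/3}.$$
*If $q\notin\mathcal D_K$, then for all large $N$ some replicated profile has no lottery satisfying OE and LEF under an $N$-replica of $q$.*

*Proof.* Take an OE lottery on the profile of Lemma 2, and let $d$ be the matrix that the lemma provides. Since $q-d$ is antisymmetric, some ordered pair has $q_{vw}-d_{vw}=\|q-d\|_\infty\geq\operatorname{dist}_\infty(q,\mathcal D_K)$. By averaging, some $i\in v$ and $j\in w$ have $\nu_{ij}\le d_{vw}+9K^2N^{-1/3}$. This proves the inequality. If $q\notin\mathcal D_K$, the distance is positive because $\mathcal D_K$ is compact. ∎

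We next show how far a comparison matrix can be from $\mathcal D_K$. We use the following case of the product Ramsey theorem [18].

> For all $k$ and $c$ there is an $M$ with the following property. For every $c$-coloring of the $k$-tuples $(E_1,\dots,E_k)$ of two-element subsets of $[M]$, there are three-element sets $A_1,\dots,A_k\subseteq[M]$ such that all tuples with $E_h\subseteq A_h$ for every $h$ have the same color.

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there are a $K$ and a comparison matrix $q$ on $K$ groups with the following property. For every $d\in\mathcal D_K$ there are pairs of groups $(u,u')$ and $(v,v')$ with*
$$q_{uu'}=1,\qquad q_{vv'}\ge1-\varepsilon,\qquad d_{uu'}+d_{vv'}\le1+\varepsilon.$$

*Proof.* Let $r=\lceil2/\varepsilon\rceil$ and $k=\lceil r/\varepsilon\rceil$. Take $M$ from the Ramsey theorem with $c=(r2^k)!$. The groups are the points of $[M]^k$. The priority picks a coordinate uniformly at random and sorts the groups in increasing order of that coordinate, with ties broken in a fixed way.

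Call two points *opposite* if they differ in every coordinate. For opposite $v,w$, put $T(v,w)=\{h:v_h<w_h\}$. Then $q_{vw}=|T(v,w)|/k$.

Given $d$, Lemma 1 provides $r$-faced dice whose matrix $d'$ is within $1/r$ of $d$. Let $x_1(v),\dots,x_r(v)$ be the faces of die $v$. A tuple $(E_1,\dots,E_k)$ defines a box with $2^k$ corners, indexed by $\{\text{low},\text{high}\}^k$. Color the tuple by the linear order of the $r2^k$ faces at its corners. Pass to a monochromatic subgrid $A_1\times\dots\times A_k$, and identify it with $\{1,2,3\}^k$ in an order-preserving way.

Opposite points $v,w$ of this subgrid are corners of a box, and $T(v,w)$ determines which corners they are. Hence for all $s,t\in[r]$ there is a family $W_{st}$ of subsets of $[k]$ such that
$$x_s(v)<x_t(w)\iff T(v,w)\in W_{st}.$$

*Step 1: for each $s$ there is a coordinate $h_s$ such that membership of $T$ in $W_{ss}$ depends only on whether $h_s\in T$.*

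Let $W$ be whichever of $W_{ss}$ and its complementary family contains $[k]$. Exchanging $v$ and $w$ shows that $W$ contains exactly one of $T$ and $[k]\setminus T$, for every $T$.

Suppose $T,T'\in W$ and $T\cap T'\subseteq U\subseteq T\cup T'$. Working one coordinate at a time, we can choose pairwise opposite $u,v,w$ with $T(u,v)=T$, $T(v,w)=T'$ and $T(u,w)=U$. Transitivity of the order on $x_s(u),x_s(v),x_s(w)$ gives $U\in W$.

Thus $W$ is closed under intersections. Taking $T'=[k]$ shows that it is closed under supersets. The intersection of all members of $W$ belongs to $W$, so it is nonempty. Let $h_s$ be an element of it. Then $[k]\setminus\{h_s\}\notin W$, so $\{h_s\}\in W$. Hence $W=\{T:h_s\in T\}$.

*Step 2: for all $s$ and $t$, membership of $T$ in $W_{st}$ depends only on whether $h_s\in T$.*

Suppose instead that $T\in W_{st}$ and $T'\notin W_{st}$, where $h_s$ lies in both sets or in neither. Choose pairwise opposite $v,v',w$ with $T(v,w)=T$ and $T(v',w)=T'$. Every such choice gives
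$$x_s(v)<x_t(w)<x_s(v').$$
In coordinate $h_s$, the points $v$ and $v'$ lie on the same side of $w$, so we may put them in either order. By Step 1, one of the two orders gives $x_s(v')<x_s(v)$, a contradiction.

*Step 3: the two pairs.*

Let $H=\{h_1,\dots,h_r\}$. By Step 2, for opposite points of the subgrid, $d'_{vw}$ depends only on $T(v,w)\cap H$.

Take $u=(1,\dots,1)$ and $u'=(2,\dots,2)$. Let $v$ equal $2$ on $H$ and $1$ elsewhere, and let $v'$ equal $1$ on $H$ and $2$ elsewhere. Then $q_{uu'}=1$ and $q_{vv'}\ge1-r/k\ge1-\varepsilon$. Both $T(v,v')$ and $T(u',u)$ are disjoint from $H$, so
$$d'_{vv'}=d'_{u'u}=1-d'_{uu'}.$$
Therefore $d_{uu'}+d_{vv'}\le1+2/r\le1+\varepsilon$. ∎

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is an instance in which every OE lottery has pairs of agents $(i,i')$ and $(j,j')$ with*
$$q_{ii'}=1,\qquad q_{jj'}\ge1-\varepsilon,\qquad \nu_{ii'}+\nu_{jj'}\le1+\varepsilon.$$
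*Consequently, if every instance has an OE and $\varphi$-LEF lottery, then $\varphi$ satisfies (1).*

*Proof.* Take $q$ from Lemma 3 with parameter $\varepsilon/2$, and choose $N$ with $9K^2N^{-1/3}\le\varepsilon/4$. Use an $N$-replica of $q$ and the profile of Lemma 2.

Given an OE lottery, Lemma 2 provides $d$, and Lemma 3 provides two pairs of groups. In each pair of groups, choose a pair of agents whose $\nu$ is at most the average. The two values sum to at most $1+\varepsilon/2+2(\varepsilon/4)$.

For the last claim, fix $p<1$. For every sufficiently small $\varepsilon>0$ we have $1-\varepsilon\geq p$, so monotonicity gives $\varphi(1)+\varphi(p)\le1+\varepsilon$. Let $\varepsilon\to0$. ∎

The proofs of Theorems 1 and 2 use OE only to exclude a mutually beneficial exchange between *two* agents. Both theorems therefore hold under that weaker notion of efficiency.

Finally, independence alone is not enough in a small market. The scores below follow the pattern of [13, 14].

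**Proposition 1.** *Suppose six agents have $q_{s,s+1}>2/3$ for all $s$ modulo 6. Then some profile has no OE and LEF lottery. Some matrix in $\mathcal D_6$ satisfies this hypothesis.*

*Proof.* Let $\tau=\min_s q_{s,s+1}>2/3$. The items are $a_1,a_2,a_3$, with indices modulo 3, and three further items that everyone ranks last. For $c=1,2,3$, agents $2c-1$ and $2c$ have the preference $a_c\succ a_{c+1}\succ a_{c+2}$.

Suppose a lottery satisfies OE and LEF. Some $a_c$ goes only to the two agents who rank it first. Otherwise, each $a_c$ is received with positive probability by an agent whose favorite is a different $a_{c'}$. The map $c\mapsto c'$ then has a cycle, and trading along it contradicts OE.

By cyclic symmetry, suppose $a_2$ goes only to agents 3 and 4. Since $\nu_{34}\ge\tau$, agent 3 gets $a_2$ with probability at least $\tau$. Since $\nu_{12}\ge\tau$, agent 2 gets $a_1$ with probability at most $1-\tau$. Agent 2 envies agent 3 whenever agent 3 has $a_2$ and agent 2 lacks $a_1$. Hence $\nu_{23}\le2(1-\tau)<\tau$, contradicting LEF.

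For the second claim, let $X_1=0$. For $s=2,\dots,6$, let $X_s=s-7$ with probability $(s+1)/10$, and $X_s=s$ otherwise. The six values $q_{s,s+1}$ are $0.7,\ 0.72,\ 0.7,\ 0.7,\ 0.72,\ 0.7$. ∎

## 5 Algorithms

Both of our algorithms let groups eat one at a time. Individual agents are the case $N=1$.

A *schedule* is a sequence of *turns* $(v_s,\mu_s)$ for $s=1,\dots,S$. Here $v_s$ is a group, $\mu_s\ge0$ is the *length* of the turn, and the lengths of each group's turns sum to 1. In turn $s$, group $v_s$ eats $N\mu_s$ units of the remaining supply in its order of preference. Its members share what it eats equally. Let $y_{sa}$ be the amount of item $a$ eaten in turn $s$.

The following facts are standard [2]. We include the proof to cover the case $m>n$.

**Lemma 4.** *On a replicated profile, the assignment produced by any schedule is OE. Moreover, if $s<t$, $y_{sa}>0$, $y_{tb}>0$ and $a\neq b$, then group $v_s$ prefers $a$ to $b$.*

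*Proof.* The second claim holds because $b$ is available throughout turn $s$.

For the first, give price zero to the items that are never exhausted. Give the other items positive prices, strictly decreasing in the order of exhaustion. If $p_{ia}>0$ and $b\succ_i a$, then $b$ was exhausted while $a$ was still available, so $b$ costs strictly more than $a$.

Suppose $Q$ dominates $P$. We can couple each agent's items under $P$ and $Q$ so that the latter is always weakly better, and for some agent it is strictly better with positive probability. The total expected price is then strictly larger under $Q$. This is impossible, because $P$ already assigns all of every item with a positive price. ∎

### 5.1 Snake Eating

> **Algorithm 1: Snake Eating, with parameter $x\in[0,1]$.**
> 1. Number the agents $1,\dots,n$ according to any ranking in the support of $\Sigma$.
> 2. For $i=1,\dots,n$, agent $i$ takes a turn of length $x$.
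> 3. For $i=n,\dots,1$, agent $i$ takes a turn of length $1-x$.

**Analysis.** The two turns of an earlier agent enclose both turns of every later agent. As a result, the guarantee does not depend on how the assignment is decomposed into matchings.

**Theorem 3.** *Snake Eating produces an OE assignment $P$ in $O(nm)$ time. Every lottery inducing $P$ has*
$$\nu_{ij}\ge x\quad\text{and}\quad\nu_{ji}\ge1-x\qquad\text{for all }i<j.$$
*If $\varphi$ satisfies (1) and $x=\varphi(1)$, every such lottery satisfies $\varphi$-LEF.*

*Proof.* Lemma 4 gives OE. Each agent scans her preference list once, which gives the running time.

Draw $f$ from any lottery inducing $P$. Attribute each agent's item to one of her two turns, with probabilities proportional to the amounts of that item she ate in them. Her item is then attributed to her first turn with probability exactly $x$.

Let $i<j$. If $f(i)$ is attributed to $i$'s first turn, that turn precedes both of $j$'s turns, and Lemma 4 gives $f(i)\succ_i f(j)$. Otherwise it is attributed to a turn that follows both of $j$'s turns, and Lemma 4 gives $f(j)\succ_j f(i)$. This proves the two bounds.

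With $x=\varphi(1)$, we have $\nu_{ij}\ge\varphi(1)\ge\varphi(q_{ij})$. Some ranking in the support puts $i$ before $j$, so $q_{ji}<1$. By (1), $\nu_{ji}\ge1-\varphi(1)\ge\varphi(q_{ji})$. ∎

Theorems 2 and 3 together determine the tradeoff.

**Corollary 1.** *For nondecreasing $\varphi$, every instance has an OE and $\varphi$-LEF lottery if and only if (1) holds. In particular, OE is compatible in every instance with:*

- *$\nu_{ij}\ge\alpha q_{ij}$ if and only if $\alpha\le1/2$;*
- *$\nu_{ij}\ge q_{ij}-\delta$ if and only if $\delta\ge1/2$;*
- *$1-\nu_{ij}\le c\,(1-q_{ij})$ for no constant $c$.*

**Corollary 2.** *Suppose the agents are divided into tiers that are ranked with certainty, and $q_{ij}=1/2$ within each tier. Then every profile has an OE assignment such that every lottery inducing it satisfies LEF.*

*Proof.* Process the tiers in order, and within each tier use the snake order with $x=1/2$. This is a schedule, so the assignment is OE. The attribution argument in Theorem 3 gives $\nu_{ij}\ge1/2$ within a tier, and $\nu_{ij}=1$ when $i$ is in an earlier tier than $j$. ∎

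### 5.2 Score Eating

Define the *matrix of a schedule* by
$$D_{vw}(\mu)=\sum_{s<t:\ v_s=v,\ v_t=w}\mu_s\mu_t .$$
It lies in $\mathcal D_K$: let $X_v$ be the index of one of $v$'s turns, drawn with probability equal to its length. Conversely, by Lemma 1, every $d\in\mathcal D_K$ is the matrix of a schedule. We list the possible score values in increasing order and use their probabilities as lengths.

A *rounding* is a zero-one matrix $Y=(Y_{sa})$ with at most one 1 in each column and exactly $N$ ones in the rows of each group. Write $\hat\mu_s(Y)=\frac1N\sum_aY_{sa}$ for the rounded lengths.

> **Algorithm 2: Score Eating, for a schedule $\mu$.**
> 1. Run the schedule to obtain $y$.
> 2. Draw a rounding $Y$ from a distribution with mean $y$.
> 3. Independently for each group, give its $N$ items to its members by a uniformly random bijection.

**Analysis.** The lottery induces the same assignment as the schedule, so it is OE. Two members of one group have $\nu_{ij}=1/2$ by symmetry. Almost surely, $Y_{sa}=1$ only where $y_{sa}>0$. Lemma 4 therefore gives
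$$\nu_{ij}\ \ge\ \mathbb E\,D_{vw}(\hat\mu(Y))\qquad\text{for }i\in v,\ j\in w,\ v\ne w. \tag{2}$$

The rounded lengths of different groups may be correlated, so the right side of (2) need not equal $D_{vw}(\mu)$. To obtain exact LEF, we add turns that let us correct each entry separately.

**Lemma 5.** *Let $d\in\mathcal D_K$ and $0<\lambda<1$, and put $d^\lambda_{vw}=\frac12+\lambda^2(d_{vw}-\frac12)$. There are a $\rho>0$ and schedules $\mu(\theta)$, for $\theta\in[-\rho,\rho]^C$, such that*
$$D(\mu(\theta))=d^\lambda+\theta .$$
*These schedules use the same sequence of groups, and their lengths are affine in $\theta$. In particular, $d^\lambda$ is in the interior of $\mathcal D_K$, and the boundary of $\mathcal D_K$ has measure zero.*

*Proof.* Let $\beta=(1-\lambda)/C$ and $\rho=\beta^2/2$. The first block is a schedule for $d$ with all lengths multiplied by $\lambda$. It is followed by one block for each pair $v<w$, built as follows.

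1. The other groups take turns of length $\beta/2$, in some order.
2. Groups $v,w,v$ take turns of lengths $\ \beta/2+\theta_{vw}/\beta,\ \ \beta,\ \ \beta/2-\theta_{vw}/\beta$.
3. The other groups take turns of length $\beta/2$, in the reverse order.

We compute $D_{vw}-D_{wv}$ for $v<w$. Within any block, all groups have the same total length, so pairs of turns from different blocks cancel. The first block contributes $\lambda^2(2d_{vw}-1)$. The block of $\{v,w\}$ contributes $2\theta_{vw}$. In any other block, one of $v,w$ has two equal turns that enclose all turns of the other, so that block contributes zero. Since $D_{vw}+D_{wv}=1$, the formula follows.

The interior of $\mathcal D_K$ thus contains a copy of $\mathcal D_K$ scaled by $\lambda^2$. Its volume is at least $\lambda^{2C}\operatorname{vol}(\mathcal D_K)$ for every $\lambda<1$, so the boundary has measure zero. ∎

**Theorem 4.** *Let $q$ be a comparison matrix on $K\geq2$ groups.*

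*(a) For every $N$, $\ \Delta_N(q)\le\operatorname{dist}_\infty(q,\mathcal D_K)+1/N$.*

*(b) If $q$ is in the interior of $\mathcal D_K$, there is an $N_0(q)$ such that, for all $N\ge N_0(q)$, every replicated profile has a lottery satisfying OE and exact LEF under an $N$-replica of $q$.*

*Proof.* (a) By Lemma 1, some $N$-faced dice have a matrix within $\operatorname{dist}_\infty(q,\mathcal D_K)+1/N$ of $q$. Every turn of their schedule has length $1/N$ and eats one whole item. So $y$ is itself a rounding, and (2) gives the claim.

(b) Since $q$ is interior, $q=d^\lambda$ for some $d\in\mathcal D_K$ and $\lambda\in(0,1)$. Take $\rho$ and $\mu(\theta)$ from Lemma 5, and let $S$ be the number of turns. Fix $N\ge S/\rho$ and a replicated profile.

If $r_b$ denotes the supply of item $b$ just before turn $s$, then
$$y_{sa}=\min\Big\{r_a,\ \max\Big(0,\ N\mu_s-\sum_{b\succ_{v_s}a}r_b\Big)\Big\}.$$
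By induction on $s$, the outcome $y(\theta)$ is continuous in $\theta$.

Let $\Lambda(\theta)$ be the set of distributions over roundings that satisfy
$$\mathbb E\,Y=y(\theta),\qquad \mathbb E\,|\hat\mu_s(Y)-\mu_s(\theta)|\le1/N\quad\text{for all }s.$$
This set is convex, and the graph of $\Lambda$ is compact.

To see that $\Lambda(\theta)$ is nonempty, regard $y(\theta)$ as a flow from groups to turns to items. Each group sends exactly $N$ units. Turn $s$ carries between $\lfloor N\mu_s\rfloor$ and $\lceil N\mu_s\rceil$ units, and each item receives at most one. All these bounds are integers, so the flow is a convex combination of integral flows obeying them. Such a combination belongs to $\Lambda(\theta)$.

Under both $\mu(\theta)$ and $\hat\mu(Y)$, the lengths of each group sum to 1. Hence
$$|D_{vw}(\hat\mu(Y))-D_{vw}(\mu(\theta))|\le\sum_{s:\ v_s\in\{v,w\}}|\hat\mu_s(Y)-\mu_s(\theta)| .$$
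Since $D(\mu(\theta))=q+\theta$, every $\gamma\in\Lambda(\theta)$ satisfies
$$\big\|\,q+\theta-\mathbb E_\gamma D(\hat\mu(Y))\,\big\|_\infty\le S/N\le\rho .$$

Consequently,
$$\Gamma(\theta)=\big\{\,q+\theta-\mathbb E_\gamma D(\hat\mu(Y))\ :\ \gamma\in\Lambda(\theta)\big\}$$
maps the cube $[-\rho,\rho]^C$ to nonempty convex subsets of itself and has a closed graph. By Kakutani's theorem, some $\theta$ belongs to $\Gamma(\theta)$. For the corresponding $\gamma$, we have $\mathbb E_\gamma D(\hat\mu(Y))=q$.

Run Score Eating with $\mu(\theta)$ and $\gamma$. The lottery is OE, and by (2) it satisfies LEF. ∎

**Corollary 3.** *For every comparison matrix $q$ on $K\geq2$ groups,*
$$\lim_{N\to\infty}\Delta_N(q)=\operatorname{dist}_\infty(q,\mathcal D_K).$$
*If $q$ is not on the boundary of $\mathcal D_K$, then for all large $N$, OE and LEF are compatible at every replicated profile if and only if $q\in\mathcal D_K$.*

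*Proof.* Combine Theorems 1 and 4. ∎

## 6 Generating Compatible Priorities

We return to school admission and compare two ways of modeling bias.

**Individual bias.** In the generative model of [1], each disadvantaged student's score is distorted by her own independent bias, so the posterior scores are independent. Suppose there are $K$ groups of $N$ students, and the members of each group share a preference and a continuous posterior. The priority is then an $N$-replica of a matrix in $\mathcal D_K$. By Theorem 4(a), OE costs at most $1/N$ in LEF.

Now mix this priority with the uniform priority, using any fixed weight strictly between 0 and 1. The matrix becomes $d^\lambda$, which is interior by Lemma 5. OE then costs nothing once $N$ is large. The size requirement cannot be dropped, because a slight mixture preserves the hypothesis of Proposition 1.

**Common bias.** Suppose instead that a single unknown shift affects a whole population. One population consists of groups 3 and 1, ranked in that order. Another consists of groups 4 and 2, ranked in that order. A fair coin decides which population comes first. This is the priority in Theorem 1 of [1], and it has $q_{13}=q_{24}=0$ and $q_{14}=q_{23}=1/2$.

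For independent scores, the events $X_1<X_4$ and $X_2<X_3$ are independent. Together they imply $X_1<X_3$ or $X_2<X_4$. So every $d\in\mathcal D_4$ satisfies
$$d_{14}\,d_{23}\le d_{13}+d_{24}.$$
If $\|q-d\|_\infty=\delta\le1/2$, this gives $(\frac12-\delta)^2\le2\delta$, and hence $\delta\ge\frac32-\sqrt2$. By Corollary 3, the worst-case loss exceeds $0.085$ for all large $N$. The conflict found in [1] therefore persists in large markets, where it is accounted for by the correlation in the priority.

## 7 Conclusion

Several questions remain open. First, Snake Eating can violate SEF, and we do not determine which guarantees $\varphi$ remain available when SEF is required along with OE. Second, the instances in Theorem 2 come from Ramsey's theorem and are very large. How quickly does the best approximation factor for $n$ agents approach $1/2$? Third, Theorem 4(b) is an existence proof. We give no efficient algorithm for its fixed point, and we do not decide exact compatibility on the boundary of $\mathcal D_K$. Finally, Corollary 2 and Proposition 1 show that without replication some independent-score priorities are compatible with OE and others are not. Which ones are?
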